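# Distractors Can Encrypt the State: What Policy Classification Guarantees Under Time-Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting which policy produced a pair of frames trains a visual encoder without action labels. When the policies are diverse, every optimal encoder is known to determine the controllable state. However, this guarantee requires that any exogenous state can follow any other, which excludes still backgrounds and videos. In this work, we determine what is guaranteed without that requirement. An encoder can use the distractor as a key, so that two codes reveal both states while either code alone reveals nothing. For generic policies on $n$ fully connected states and offsets up to $K$, the smallest codebook permitting this has size $\Theta(n(n+K))$, and equals the Hamming bound for infinitely many $(n,K)$. For arbitrary policies, long offsets protect exactly one feature of a state: how its return probabilities compare across policies. We give matching upper and lower bounds on worst-case decoding error in terms of codebook size, maximum offset, and excess loss. They show that a guarantee polynomial in the excess loss exists only for states that a single-frame policy classifier already separates.

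## 1 Introduction

Recordings of agents often lack action labels but come grouped by the behavior that produced them. Rudolph et al. (2026) exploit this grouping with `CARDPol`, which trains an encoder so that the codes of two nearby frames predict the behavior policy. In the Exogenous Block MDP (Ex-BMDP) model of Efroni et al. (2022), they prove that every optimal encoder determines the endogenous state. Their proof assumes that the exogenous transition matrix is entrywise positive. The distractors in their experiments are images held fixed for an episode and videos played frame by frame, and neither has this property.

This matters because the classifier receives two codes, while a state probe or a memoryless controller receives one. We therefore ask: *can a distractor make the state readable from two codes but not from one, and if so, what can it never hide?*

A small construction shows the danger. Let the state $s$ lie in the finite field $\mathbb F_n$. Index the distractor frames by $e\in\mathbb F_{n^2}$, starting uniformly and advancing by $e_{t+1}=\alpha e_t$ for a primitive element $\alpha$. This distractor consists of one looping clip and one still image. The code $z=s+e$ is uniform whatever the state. Yet

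$$z_{t+k}-\alpha^k z_t=s_{t+k}-\alpha^k s_t, \tag{1}$$

and the right side determines both states for $1\le k\le n$, because $\alpha^k\notin\mathbb F_n$. For offsets up to $n$, this encoder is exactly optimal for every collection of policies. Each of its codes is independent of the state.

We characterize this phenomenon. Theorem 1 identifies the information that survives every distractor and gives tight rates for decoding it. Theorem 2 gives the codebook size at which the whole state can be hidden. Theorem 3 identifies the distractors for which the original guarantee holds. We then show that any long looping video is nearly a worst case, and that even the smallest possible bottleneck can fail.

## 2 Related Works

We discuss work on 1) guarantees for controllable representations and 2) the coding and recurrence ideas used in our proofs.

**Guarantees for Controllable Representations.** Multi-step inverse models predict an action from two encoded frames (Efroni et al., 2022; Lamb et al., 2023; Islam et al., 2023). Rakelly et al. (2021) and Levine et al. (2024) show that inverse objectives can merge states whose distinction does not help prediction. In our constructions the distinction can be necessary for prediction and still be absent from each code.

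Without actions, Misra et al. (2024) prove a sample-complexity lower bound under exogenous noise. Levine et al. (2025) avoid it by comparing two agents, assuming deterministic dynamics and a common initial state. Bastankhah et al. (2026) analyze pairwise skill classifiers. Their invariance result assumes minimal representations and irreducible noise with unbounded offsets, so every pair of noise values occurs. Mikulasch & Zenke (2026) prove recovery for predictive objectives when the nuisance is private to each observation. These results do not describe the minimizers of policy classification under general time-correlated noise.

**Coding and Recurrence.** Our encoders adapt the one-time pad (Shannon, 1949), threshold secret sharing (Shamir, 1979), and the parabola construction of Sidon sets (Erdős & Turán, 1941). The threshold in Theorem 2 has the form of the sphere-packing bound of Hamming (1950). Our recovery bound is a weighted version of the standard second-moment proof of Khintchine's recurrence theorem (Khintchine, 1935). We also use the Skolem–Mahler–Lech theorem (Lech, 1953).

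## 3 Preliminaries

A *system* consists of $N\ge2$ irreducible, aperiodic transition matrices $P_1,\dots,P_N$ on a set $\mathcal S$ of $n\ge2$ states, all with the same zero pattern. These are the endogenous chains induced by policies that ignore the noise and give every action positive probability. Chain $i$ starts from its stationary law $\mu_i$.

A *distractor* is any finite Markov chain $P_{\rm exo}$ started from a stationary law $\nu$, independently of the policy label and the endogenous path. It may be reducible or periodic, and we discard states outside the support of $\nu$. The observation $x_t$ is drawn from a finitely supported law depending on $(s_t,e_t)$, and it determines both. We write $\phi^*(x_t)=s_t$. Our constructions take $x=(s,e)$.

Define

$$q_i^k(s,s')=\mu_i(s)P_i^k(s,s'),\qquad \bar q^k=\frac1N\sum_i q_i^k,\qquad C_k(s,s')=\left(\frac{q_i^k(s,s')}{N\bar q^k(s,s')}\right)_{i=1}^N .$$

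Thus $C_k$ is the posterior over policies given two states $k$ steps apart. We take it to be uniform where $\bar q^k=0$.

**CARDPol (Rudolph et al., 2026).** For an encoder $\phi$ with at most $M$ codes and a classifier $f$, the objective is

$$\mathcal L(f,\phi)=\mathbb E\left[-\log f\big(i\mid\phi(x_t),\phi(x_{t+k});k\big)\right],$$

with $i$ uniform on $\{1,\dots,N\}$ and $k$ uniform on $\{1,\dots,K\}$. The *excess loss* is

$$\varepsilon(\phi)=\min_f\mathcal L(f,\phi)-\min_f\mathcal L(f,\phi^*)\ge0.$$

We call $\phi$ *optimal* if $\varepsilon(\phi)=0$. Rudolph et al. prove that optimal encoders determine the state under two further conditions:

1. **Diversity.** For all $s\ne\tilde s$, there are $k\le K$ and a state $u$ from which both are reachable in exactly $k$ steps, with $C_k(u,s)\ne C_k(u,\tilde s)$. *We use this only where stated.*
2. **Positivity.** All entries of $P_{\rm exo}$ are positive. *We remove this condition.*

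**Decoding Error.** Let $p_s$ be the law of $\phi(x_t)$ given $s_t=s$, which does not depend on the policy. For two laws write $\operatorname{ov}(p,p')=\sum_z\min\{p(z),p'(z)\}$, and set

$$\delta_\phi(s,\tilde s)=\operatorname{ov}(p_s,p_{\tilde s}).$$

The best probe for telling equally likely states $s$ and $\tilde s$ apart errs with probability $\delta_\phi/2$. An encoder is *blind* if all the laws $p_s$ coincide.

## 4 What Policy Classification Guarantees

Two equivalence relations on states govern the answer.

- **Visitation equivalence.** We write $s\sim\tilde s$ if $(\mu_i(s))_i$ and $(\mu_i(\tilde s))_i$ are proportional. These are the states that a single-frame policy classifier treats alike.
- **Return equivalence.** We write $s\approx\tilde s$ if, for some $d\ge1$, we have $C_k(s,s)=C_k(\tilde s,\tilde s)$ at every positive multiple $k$ of $d$. At these offsets, a return to $s$ gives the same evidence about the policy as a return to $\tilde s$.

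Since $q_i^k(s,s)\to\mu_i(s)^2$, return equivalence implies visitation equivalence.

Fix a system and states $s\neq\tilde s$. Let $\Delta(M,K,\varepsilon)$ be the supremum of $\delta_\phi(s,\tilde s)$ over all distractors and all encoders with at most $M$ codes and excess loss at most $\varepsilon$. The symbol $\asymp$ denotes equality up to positive factors depending only on the system.

**Theorem 1.** *Every system has a constant $M_0$ such that the following hold for all $M\ge M_0$, $K\ge1$, and $\varepsilon\ge0$.*

*(a) If $s\not\sim\tilde s$, then*

$$\Delta\asymp\min\left\{1,\ \sqrt{M/K}+(M\varepsilon)^{1/3}\right\}.$$

*(b) If $s\sim\tilde s$ but $s\not\approx\tilde s$, then*

$$\Delta\asymp\min\left\{1,\sqrt{M/H}\right\},\qquad H=\min\left\{K,\ \log\left(3+\frac1{K\varepsilon}\right)\right\}.$$

*Here $H=K$ when $\varepsilon=0$. For $\varepsilon>0$, the upper bound in this case assumes that the $P_i$ have rational entries.*

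*(c) If $s\approx\tilde s$, then $\Delta=1$. Moreover, there are one distractor and one encoder, optimal for every $K$, with $p_u=p_{u'}$ for all $u\approx u'$. This encoder also remains optimal if the policy is predicted from any finite number of frames.*

The upper bounds hold for every $M$. Thus, for a fixed codebook and growing $K$, every optimal encoder reveals the return class with error $O(K^{-1/2})$. By (c), nothing finer is guaranteed.

Case (b) contains the distinctions for which a second frame is needed and can help. To guarantee small error there, the excess loss must be $\exp(-\Omega(M))$, which is doubly exponentially small in the number of code bits. In case (a), a separate single-frame classifier with excess loss $\varepsilon_0$ gives $\delta_\phi=O(\varepsilon_0)$ for every codebook and distractor (Section A.1). For those states, adding the offset $k=0$ gives a better worst-case guarantee than the pairwise objective.

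We next make the dependence on $n$ explicit. Call a system *generic* if all its transition probabilities are positive and each $C_k$, $k\ge1$, is injective on $\mathcal S^2$. For $n\ge3$, almost every tuple of positive stochastic matrices is generic (Section A.3). Generic systems satisfy Diversity. Let $M^*$ be the smallest codebook size for which some distractor admits an encoder that is both optimal and blind.

**Theorem 2.** *For every generic system,*

$$\max\{n^2,\ 1+(n-1)(K+1)\}\ \le\ M^*\ <\ 4n\max\{n,K\}.$$

*The lower bound is attained if $n$ is a prime power and either $K\le n$ or $K=n+n^2+\dots+n^{m-1}$ for some $m\ge2$. Every optimal encoder with fewer than $2n$ codes determines the state, whatever the distractor.*

The quantity $1+(n-1)(K+1)$ is the volume in the Hamming bound for correcting one error in $n$-ary words of length $K+1$. For $K\le n$, about twice the bits of the true state suffice to hide all of it.

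The last assertion shows that the data do identify the state in generic systems, so blindness there is a defect of the objective. The blind encoders we construct reveal both states from a pair, for any system. They therefore also minimize the multi-step inverse loss with offsets up to $K$.

Finally, we determine how far Positivity can be weakened.

**Theorem 3.** *Fix $K$.*

*(a) For a given distractor, optimal encoders determine the state in every system satisfying Diversity if and only if every two exogenous states have a common one-step predecessor.*

*(b) Suppose the system satisfies Diversity and $P_{\rm exo}(e'\mid e)\ge\eta\,\nu(e')$ for all $e,e'$, where $0<\eta\le1$. Then $\delta_\phi(s,\tilde s)\le c\,\varepsilon(\phi)/\eta$ for all $s\ne\tilde s$, with $c$ depending only on the system and $K$. The order $1/\eta$ is necessary for every such system.*

Still backgrounds and looping videos with more than one exogenous state fail the condition in (a). Resampling the distractor with probability $\eta$ at each step enforces the condition in (b). Proofs are given in Section A.

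## 5 Examples

We illustrate the results with a single video (Section 5.1), a minimal bottleneck (Section 5.2), and a system without symmetry (Section 5.3).

### 5.1 A Single Looping Video

**Setup.** The *$T$-loop* is the distractor $e_{t+1}=e_t+1$ on $\mathbb Z_T$. It models any looping video with $T$ distinct frames.

**Proposition 4.** *Fix a system and $K$.*

*(a) For any distractor and any encoder $\phi$, there are encoders $\phi_T$ for the $T$-loop, with the same codebook, such that $\varepsilon(\phi_T)\to\varepsilon(\phi)$ and $\delta_{\phi_T}\to\delta_\phi$ as $T\to\infty$.*

*(b) For $T>2K$, a uniformly random encoder $\phi:\mathcal S\times\mathbb Z_T\to\{1,\dots,M\}$ satisfies*

$$\mathbb E\,\varepsilon(\phi)\le\Lambda\left(\frac{2n}{M}+\frac{n^2T}{M^2}\right),\qquad \mathbb E\,\delta_\phi(s,\tilde s)\ge1-\sqrt{M/T},$$

*where $\Lambda$ depends only on the system.*

**Results.** The worst case in Theorem 1 is approached by any sufficiently long loop. When $n\sqrt T\ll M\ll T$, almost all encoders are nearly optimal and nearly blind.

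### 5.2 The Smallest Possible Bottleneck

**Setup.** Let $\mathcal S=\mathbb Z_7$ and $K=1$, with dynamics $s'=s+a$ for $a\in\{1,2,4\}$. One policy is uniform. The other gives the three actions distinct positive probabilities at each state. Every nonzero residue is a difference of two actions, so Diversity holds. Take two equally likely still backgrounds $e=\pm1$ and the encoder $z=es\bmod7$.

**Results.** The increment $z'-z$ lies in $\{1,2,4\}$ when $e=1$ and in $\{3,5,6\}$ when $e=-1$. A pair therefore reveals $e$ and both states, so the encoder is optimal. No optimal encoder has fewer codes, because Diversity separates the seven states within each background. Nevertheless, $\delta_\phi(s,-s)=1$.

### 5.3 Return Equivalence Without Symmetry

**Setup.** Let $\mathcal S=\{-5,-1,1,2,3\}$, with $P_1(s,s')=1/5$ and $P_2(s,s')=1/5+ss'/200$. Diversity holds with $K=1$, and no nontrivial permutation of $\mathcal S$ preserves $P_2$.

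**Results.** Both stationary laws are uniform, and $P_2^k(s,s)=1/5+5^{-k}s^2/40$. States $-1$ and $1$ fall under Theorem 1(c), so they can be confused completely at every $K$. All other pairs fall under Theorem 1(b).

## 6 Limitations and Conclusion

Under unrestricted distractors, policy classification with long offsets guarantees a state's return class and nothing finer. Resampling the distractor restores full recovery under Diversity, as does a tight bottleneck for generic systems.

Our results concern population losses, stationary data, and finite codebooks. They describe which encoders the objective accepts, and do not show that gradient descent finds the bad ones. A controller with memory may be able to undo the encryption. The constants in Theorem 1 depend on the system, and one of its upper bounds assumes rational transition probabilities.

## 7 AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-verified, and no experiments were run.

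## A Theoretical Guarantees

### A.1 Two Lemmas

Given the exogenous path, independently draw an observation for every time $t$ and every state $u$, and let $g_t(u)$ be its code. The random maps $(g_t)$ form a stationary sequence independent of the policy label and the endogenous path. The observed codes can be realized as $z_t=g_t(s_t)$. Consequently,

$$\varepsilon(\phi)=\min_f\frac1K\sum_{k=1}^K\sum_{u,u'}\bar q^k(u,u')\;\mathbb E\,\mathrm{KL}\Big(C_k(u,u')\,\Big\|\,f\big(\cdot\mid g_0(u),g_k(u');k\big)\Big). \tag{2}$$

The posterior given the codes attains the minimum, so also $\varepsilon(\phi)=I(i;s_0,s_k\mid z_0,z_k,k)$.

For a state pair $\mathbf u=(u,u')$, let $G_k(\mathbf u)$ be the law of $(g_0(u),g_k(u'))$. For distinct pairs $\mathbf u,\mathbf v$, put

$$\gamma_k(\mathbf u,\mathbf v)=\tfrac14\min\{\bar q^k(\mathbf u),\bar q^k(\mathbf v)\}\,\|C_k(\mathbf u)-C_k(\mathbf v)\|_1^2 .$$

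For each $k$ the matrices $P_i^k$ share a zero pattern, and they converge to positive limits. Hence all entries of all $C_k$ are at least $\exp(-\Lambda)$ for some finite $\Lambda>0$ depending only on the system.

**Lemma 1.** *(i) For distinct pairs $\mathbf u,\mathbf v$,*

$$\sum_{k=1}^K\gamma_k(\mathbf u,\mathbf v)\operatorname{ov}\big(G_k(\mathbf u),G_k(\mathbf v)\big)\le K\varepsilon(\phi).$$

*(ii) If some rule recovers $(s_0,s_k)$ from $(z_0,z_k,k)$ with error probability $\beta$, averaged over $k$, then $\varepsilon(\phi)\le\Lambda\beta$.*

*Proof.* Pinsker's inequality and the triangle inequality give $\mathrm{KL}(C\|f)+\mathrm{KL}(C'\|f)\ge\frac14\|C-C'\|_1^2$. For (i), keep only the terms $\mathbf u,\mathbf v$ in (2) and apply this inequality at each code pair. For (ii), let $f$ output $C_k$ at the guessed pair. A correct guess costs zero, and a wrong guess costs at most $\Lambda$. □

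The argument for (i) also applies to a single-frame classifier, with $k=0$. It gives $\gamma_0((s,s),(\tilde s,\tilde s))\,\delta_\phi(s,\tilde s)\le\varepsilon_0$, and this coefficient is positive when $s\not\sim\tilde s$.

**Lemma 2.** *Let $(A_t)$ and $(B_t)$ be stationary sequences on $M$ symbols. Let $\delta$ be the overlap of the laws of $A_0$ and $B_0$, and let $\omega_j$ be the overlap of the laws of $(A_0,A_j)$ and $(B_0,B_j)$. For every integer $L\ge0$,*

$$\delta^3\le\frac{M}{L+1}\Big(\delta+2\sum_{j=1}^L\omega_j\Big).$$

*Proof.* The statement involves only the two separate laws, so take the sequences to be independent. Let $p,\tilde p$ be their marginals and $h=\min\{p,\tilde p\}$. Using independent randomness, retain $A_t$ with probability $h(A_t)/p(A_t)$ and $B_t$ with probability $h(B_t)/\tilde p(B_t)$. Each sequence now shows a retained $z$ with probability $h(z)$.

Set $Y_t=h(z)^{-1/2}$ if both sequences show the same retained symbol $z$ at time $t$, and $Y_t=0$ otherwise. Then

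$$\mathbb EY_t=\sum_z h(z)^{3/2}\ge\delta^{3/2}/\sqrt M,\qquad \mathbb EY_t^2=\delta,$$

where the inequality is Jensen's.

Let $U(z,z')$ be the probability that $A$ shows retained symbols $z,z'$ at times $0,j$, and define $V$ likewise for $B$. Both are at most $\min\{h(z),h(z')\}\le\sqrt{h(z)h(z')}$. Summing over symbols with $h>0$,

$$\mathbb EY_0Y_j=\sum_{z,z'}\frac{U(z,z')V(z,z')}{\sqrt{h(z)h(z')}}\le\sum_{z,z'}\min\{U,V\}\le\omega_j .$$

By stationarity,

$$(L+1)^2\frac{\delta^3}{M}\le\mathbb E\Big(\sum_{t=0}^LY_t\Big)^2\le(L+1)\Big(\delta+2\sum_{j=1}^L\omega_j\Big).\qquad\square$$

### A.2 Proof of Theorem 1

Write $\delta=\delta_\phi(s,\tilde s)$ and $\gamma_k=\gamma_k((s,s),(\tilde s,\tilde s))$. Apply Lemma 2 to $A_j=g_{jd}(s)$ and $B_j=g_{jd}(\tilde s)$, and then apply Lemma 1(i). If $Ld\le K$ and $\gamma_{jd}\ge\gamma>0$ for $1\le j\le L$, we obtain

$$\delta^3\le\frac M{L+1}\left(\delta+\frac{2K\varepsilon}{\gamma}\right). \tag{3}$$

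**Upper bound in (a).** The posteriors $C_k(s,s)$ and $C_k(\tilde s,\tilde s)$ have different limits, and both return probabilities have positive limits. So there are $d$ and $\gamma>0$ with $\gamma_k\ge\gamma$ for all $k\ge d$. Taking $L=\lfloor K/d\rfloor$ in (3) gives $\delta^3\le dM\delta/K+2dM\varepsilon/\gamma$. Hence

$$\delta\le\max\left\{\sqrt{2dM/K},\ (4dM\varepsilon/\gamma)^{1/3}\right\}.$$

**Upper bound in (b).** Consider

$$\xi_k=\sum_{i,j}\Big(q_i^k(s,s)\,q_j^k(\tilde s,\tilde s)-q_j^k(s,s)\,q_i^k(\tilde s,\tilde s)\Big)^2 .$$

Entries of matrix powers satisfy linear recurrences, and such sequences are closed under sums and products. The Skolem–Mahler–Lech theorem states that the zero set of a linear recurrence sequence in characteristic zero is the union of a finite set and finitely many arithmetic progressions. The zero set of $\xi$ is therefore eventually periodic.

Choose $d$ to be a multiple of the period that lies beyond the preperiod and satisfies $P_i^k>0$ for all $k\ge d$. Then $\xi_{jd}$ vanishes for all $j\ge1$ or for none. The first alternative would give $s\approx\tilde s$. Thus $\gamma_{jd}>0$ for all $j\ge1$. If $\varepsilon=0$, (3) with $L=\lfloor K/d\rfloor$ gives $\delta\le\sqrt{dM/K}$.

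Now suppose $\varepsilon>0$ and the $P_i$ are rational. The $\mu_i$ are then rational too. Let $D$ be a common denominator of all their entries and those of the $P_i$. A positive value of $\bar q^k$ is at least $1/(ND^{k+1})$. Entries of $C_k$ are fractions with denominator at most $ND^{k+1}$, so distinct entries differ by at least $(ND^{k+1})^{-2}$. Hence there is $c\ge1$ such that $\gamma_{jd}\ge\exp(-cjd)$ for all $j\ge1$.

If $H<2$, the bound is trivial. Otherwise $3+1/(K\varepsilon)\ge\exp(H)>6$, so $K\varepsilon\le2\exp(-H)$. Take $L=\lfloor H/(2cd)\rfloor$ and $\gamma=\exp(-H/2)$ in (3):

$$\delta^3\le\frac{2cdM}{H}\big(\delta+4\exp(-H/2)\big).$$

Either $\delta\le4\exp(-H/2)\le4/\sqrt H$, or $\delta^2\le4cdM/H$.

**A construction for the lower bounds.** Assume $M\ge4n$. Put $m=M-2n\ge M/2$ and fix an integer $\ell\ge1$. The exogenous state has three independent uniform components: a constant bit $b$, a constant $w\in\mathbb Z_m$, and a clock $\tau\in\mathbb Z_{m\ell^2}$ that advances by one per step.

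An observation receives the *plain* code $(s_t,b)$, except in two situations where it receives a *masked* code in $\mathbb Z_m$:

- If $b=1$, $s_t=\tilde s$, and $\ell\mid\tau$, the code is $w+\tau/\ell\bmod m$.
- If $b=0$, $s_t=s$, and time $t$ is *active*, the code is $w$.

Active times are specified below. They are exogenous, have probability $1/\ell$, and are independent of $(b,w)$. Each masked code then has probability $1/(2m\ell)$ under both $p_s$ and $p_{\tilde s}$, so

$$\delta=1/(2\ell).$$

A pair containing a plain code reveals $b$, and hence both states. For two masked codes $z,z'$ at offset $k$, guess $(\tilde s,\tilde s)$ if $\ell\mid k$ and $z'-z\equiv k/\ell\pmod m$. Otherwise guess $(s,s)$. This rule is always correct when $b=1$. When $b=0$, two masked codes are equal. Thus an error requires that the true pair is $(s,s)$, that both times are active, and that $m\ell\mid k$.

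*Burst schedule.* Make a time active when $\tau\in\{0,\dots,m\ell-1\}$. Two active clock values that are congruent modulo $m\ell$ are equal, so an error requires $m\ell^2\mid k$. Given $L\ge1$, take $\ell=\lfloor\sqrt{L/m}\rfloor+1$. There are no errors at offsets $k\le L$, and

$$\delta\ge\tfrac14\min\{1,\sqrt{m/L}\}. \tag{4}$$

*Random schedule.* Add a fresh coin to the exogenous state, making each time active independently with probability $1/\ell$. At most a fraction $1/(m\ell)$ of the offsets in $\{1,\dots,K\}$ are divisible by $m\ell$. Lemma 1(ii) gives $\varepsilon(\phi)\le\Lambda/(m\ell^3)$. For $\varepsilon>0$, take $\ell=\lceil(\Lambda/(m\varepsilon))^{1/3}\rceil$. Then $\varepsilon(\phi)\le\varepsilon$ and

$$\delta\ge\tfrac14\min\{1,(m\varepsilon/\Lambda)^{1/3}\}. \tag{5}$$

**Lower bound in (a).** Take the better of (4), with $L=K$, and (5).

**Lower bound in (b).** For $\varepsilon=0$, use (4) with $L=K$. For $\varepsilon>0$, note that $C_k(s,s)$ and $C_k(\tilde s,\tilde s)$ converge geometrically to the same positive vector. By (2), the burst schedule satisfies

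$$\varepsilon(\phi)\le\frac1K\sum_{L<k\le K}\mathrm{KL}\big(C_k(s,s)\,\|\,C_k(\tilde s,\tilde s)\big)\le\frac{c_1\rho^L}{K}$$

for system constants $c_1$ and $\rho<1$. For a sufficiently large system constant $c_2$, the choice

$$L=\min\left\{K,\ \left\lceil c_2\log\big(3+1/(K\varepsilon)\big)\right\rceil\right\}$$

either makes the sum empty or makes the bound at most $\varepsilon$. Since $L=O(H)$, (4) proves the claim.

**Part (c).** Choose one $d$ that works for all return-equivalent pairs. Choose an odd prime $p\ge nd$ and an injection $\iota:\mathcal S\times\mathbb Z_d\to\mathbb F_p$. The exogenous state consists of a uniform constant $v\in\mathbb F_p^2$ and an independent uniform clock $\tau\in\mathbb Z_d$. Writing $[u]$ for the return class of $u$, define

$$\phi(u,v,\tau)=\big([u],\ v+(r,r^2)\big),\qquad r=\iota(u,\tau).$$

The law $p_u$ is uniform on $\{[u]\}\times\mathbb F_p^2$, so it depends only on the class.

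The second components of two codes differ by $(r'-r,\ r'^2-r^2)$. If $r\ne r'$, this determines $r'-r$ and $r'+r$, and hence both states and $v$. If $r=r'$, the two states are equal and $d\mid k$. The posterior is then $C_k(u,u)$, which is determined by $[u]$ and $k$. The encoder is therefore optimal for every $K$.

Now consider $J+1$ frames with gaps $k_1,\dots,k_J$. If two values of $r$ differ, the codes reveal $v$ and all the states. Otherwise all states equal some $u$ and all gaps are multiples of $d$. The posterior is then proportional to

$$\mu_i(u)^{1-J}\prod_{j=1}^Jq_i^{k_j}(u,u).$$

Among states for which this event is possible, each factor is determined by $[u]$ up to a scalar independent of $i$. So the codes again determine the posterior.

This encoder uses at most $np^2$ codes. Taking $M_0=np^2\ge4n$ completes the proof. □

### A.3 Proof of Theorem 2

**Genericity.** We first verify that almost every positive system is generic when $n\ge3$. Fix $k$ and distinct state pairs $\mathbf u,\mathbf v$. For a positive stochastic matrix $P$, let $h(P)=q^k(\mathbf u)/q^k(\mathbf v)$, which is a rational function of $P$.

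Matrices with identical rows show that $h$ is nonconstant unless $\mathbf u=(u,u')$ and $\mathbf v=(u',u)$. In that remaining case, such matrices give $h=1$. Let $R$ be the permutation matrix of an $n$-cycle sending $u$ to $u'$, and take

$$P=(1-\theta-\theta^2)I+\theta R+\theta^2\mathbf 1\mathbf 1^\top/n.$$

Its stationary law is uniform, $P^k(u,u')=k\theta+O(\theta^2)$, and $P^k(u',u)=O(\theta^2)$. So $h$ is nonconstant here too.

The equality $C_k(\mathbf u)=C_k(\mathbf v)$ forces $h(P_1)=h(P_2)$, which holds only on a null set. A countable union over $k,\mathbf u,\mathbf v$ is still null.

**Lower bounds.** Let $\phi$ be optimal for a generic system. Every term of (2) vanishes at the minimizing $f$, and $C_k$ is injective. Hence there are maps $D_k$ such that, almost surely,

$$D_k\big(g_t(u),g_{t+k}(u')\big)=(u,u')\qquad\text{for all }u,u',t\text{ and }1\le k\le K. \tag{6}$$

In particular, each $g_t$ is injective.

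If $p_u(z)>0$, then (6) shows that $D_1(z,\cdot)$ takes all $n$ values $(u,u')$, $u'\in\mathcal S$. Thus each code is shared by at most $M/n$ states. For $M<2n$ the encoder determines the state, and a blind encoder needs $M\ge n^2$.

Suppose now that $\phi$ is blind, with common code law $p$. Fix $s$, let $(\tilde g_t)$ be an independent copy of $(g_t)$, and define

$$F_t=\{g_t(s)=\tilde g_t(u)\text{ for some }u\ne s\}.$$

Injectivity of $\tilde g_t$ gives $\Pr(F_t)=(n-1)\sum_zp(z)^2\ge(n-1)/M$.

The events $F_0,\dots,F_K$ are disjoint up to null sets. Indeed, on $F_t\cap F_{t+k}$, equation (6) would decode one code pair both as $(s,s)$ and as a pair whose first entry differs from $s$.

Furthermore, $(g_0,\dots,g_K)$ takes finitely many values, so the two copies agree on this window with positive probability. In that event no $F_t$ occurs. Therefore $(K+1)(n-1)/M<1$, which gives $M\ge1+(n-1)(K+1)$.

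**Equality.** Let $n$ be a prime power and $m\ge2$. Identify $\mathcal S$ with $\mathbb F_n\subset\mathbb F_{n^m}$. Let $e_0$ be uniform on $\mathbb F_{n^m}$, and let $e_{t+1}=\alpha e_t$ with $\alpha$ primitive. The encoder $z=s+e$ is blind and has $n^m$ codes.

We have $\alpha^k\in\mathbb F_n$ exactly when $(n^m-1)/(n-1)$ divides $k$. So for $1\le k\le n+\dots+n^{m-1}$, the elements $1$ and $\alpha^k$ are linearly independent over $\mathbb F_n$, and (1) reveals both states. At $K=n+\dots+n^{m-1}$ we have $n^m=1+(n-1)(K+1)$. The case $m=2$ also covers every $K\le n$.

**General upper bound.** Let $n'$ and $Q$ be the least powers of two that are at least $n$ and $\max\{n,K\}$, respectively. Embed $\mathcal S$ in $\mathbb Z_{n'}$. Since $n'\mid Q$, there is a map $\kappa:\mathbb F_Q\to\mathbb Z_{n'}$ whose fibers have equal size.

Let $e_0$ be uniform on $\mathbb F_{Q^2}$ and $e_{t+1}=\alpha e_t$, with $\alpha$ primitive. Write $e^{(1)},e^{(2)}$ for coordinates in a basis over $\mathbb F_Q$, and set

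$$\phi(s,e)=\big(e^{(1)},\ s+\kappa(e^{(2)})\bmod n'\big).$$

For every $s$, the code is uniform on a set of size $n'Q<4n\max\{n,K\}$.

For $1\le k\le Q$, the linear map $e\mapsto(e^{(1)},(\alpha^ke)^{(1)})$ is injective. A nonzero kernel element would place $e$ and $\alpha^ke$ on one $\mathbb F_Q$-line, forcing $\alpha^k\in\mathbb F_Q$ and hence $(Q+1)\mid k$. Two codes at offset $k\le K$ therefore reveal both exogenous states, and then both endogenous states. □

### A.4 Proof of Theorem 3

**Sufficiency in (a).** This direction follows the argument of Rudolph et al. (2026). Suppose observations $x,\tilde x$ share a code and have latent states $(s,e),(\tilde s,\tilde e)$ with $s\ne\tilde s$. Take $u,k$ from Diversity.

Every exogenous state has a predecessor, since $\nu$ is positive and stationary. A common one-step predecessor of $e,\tilde e$ thus extends to a common $k$-step predecessor $e''$. Let $y$ be an observation emitted from $(u,e'')$. The pairs $(y,x)$ and $(y,\tilde x)$ both have positive probability at offset $k$. They have equal codes and different posteriors, so $\varepsilon(\phi)>0$.

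**Necessity in (a).** Suppose $e,\tilde e$ have no common predecessor. On $\mathcal S=\{-2,-1,0,1,2\}$, let $h$ take the values $0,1,-2,1,0$ in order, and define

$$P_\pm(s,s')=\frac15\left(1\pm\frac{h(s)\,s'}5\right).$$

These matrices are positive. Since $\sum_ss=\sum_sh(s)=\sum_ssh(s)=0$, they are doubly stochastic and their squares are uniform. Hence $C_k$ is uniform for $k\ge2$. Diversity holds with $u=0$ and $k=1$.

Give $(-2,e)$ and $(2,\tilde e)$ one shared code, and give every other observation its own code. Consider a pair at offset one. If its first code is the shared one, the posterior is uniform because $h(\pm2)=0$. Otherwise its first observation is known. That observation's exogenous state can precede at most one of $e,\tilde e$, so the second observation is known too. The encoder is optimal but does not determine the state.

**Part (b).** The hypothesis implies $P_{\rm exo}^k(e'\mid e)\ge\eta\nu(e')$ for all $k\ge1$. Therefore $G_k(u,s)\ge\eta\,p_u\otimes p_s$ entrywise, and

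$$\operatorname{ov}\big(G_k(u,s),G_k(u,\tilde s)\big)\ge\eta\,\delta_\phi(s,\tilde s).$$

Apply Lemma 1(i) with the $u,k$ supplied by Diversity to obtain the bound.

For sharpness, take the general blind encoder of Section A.3. Modify its distractor by resampling from $\nu$ with probability $\eta$ at each step. The encoder remains blind. Its pair decoder can fail only if a resampling occurs between the two frames. Thus $\delta_\phi=1$, while $\varepsilon(\phi)\le\Lambda K\eta$. □

### A.5 Proof of Proposition 4

**Part (a).** Let $B=\lfloor\sqrt T\rfloor$. Concatenate independent copies of $(g_0,\dots,g_{B-1})$ and truncate to a list of maps $\hat g_0,\dots,\hat g_{T-1}$. Define $\phi_T(s,j)=\hat g_j(s)$.

For this encoder, the law of two maps at offset $k$ is the empirical law of $(\hat g_j,\hat g_{j+k})$ over $j\in\mathbb Z_T$. All but a fraction $O(K/B)$ of these pairs lie inside a complete block. The complete blocks are independent and their number tends to infinity. By Chebyshev's inequality, the empirical laws converge in probability to the laws of $(g_0,g_k)$ for all $k\le K$.

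Choose realizations along which they converge. The overlaps and $\varepsilon=I(i;s_0,s_k\mid z_0,z_k,k)$ are continuous functions of these finite laws, which proves the claim.

**Part (b).** Fix an observation pair $(x,x')$ at offset $k$, and consider the other pairs $(y,y')$ at that offset. Fewer than $2n$ of them have $y=x$ or $y'=x'$. Each of these has the same codes as $(x,x')$ with probability $1/M$.

For each remaining pair, a collision requires $\phi(y)=\phi(x)$ and $\phi(y')=\phi(x')$. These are two distinct nontrivial equalities, since $(y,y')=(x',x)$ would require $T\mid2k$. They hold together with probability $1/M^2$, and there are at most $n^2T$ such pairs.

In the absence of a collision, the codes identify the pair. A union bound and Lemma 1(ii) give the bound on the loss.

Finally, $p_s$ is the empirical law of $T$ independent uniform codes. By Cauchy–Schwarz, its expected $\ell_1$ distance from the uniform law is at most $\sqrt{M/T}$. The second bound follows from $\delta_\phi(s,\tilde s)=1-\frac12\|p_s-p_{\tilde s}\|_1$. □
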